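\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RM}{\mathrm{RM}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{An All-or-Nothing Threshold for Iterated Hard-Decision RPA Decoding of Reed-Muller Codes over the BSC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the threshold of the hard-decision Recursive Projection-Aggregation (RPA) decoder of Ye and Abbe (2020), with all one-dimensional projections and any number of iterations, over the binary symmetric channel BSC$(p)$. Consider the Reed-Muller code $\RM(m,r)$ with $2\le r\le(1-\gamma)m$, for a fixed $\gamma>0$, and let $d=2^{m-r}$. The outcome is governed by $\Lambda=d(1-2p)^{2^r}/\ln d$. If $\Lambda$ exceeds $1/4$ by a fixed margin, then with high probability the first iteration finds the transmitted codeword. If $\Lambda$ is below $1/4$ by a fixed margin, then with high probability the decoder returns the received word without changing a single bit, however many iterations it is allowed. In particular, this decoder achieves no positive rate over any fixed noisy BSC, which answers a question of Rameshwar and Lalitha (2025), and the known guarantee for orders up to about $\log\log n$ (where $n$ is the blocklength) is tight. The cause is that the first-order decoders overfit their inputs, which tilts every vote towards the bit that is already in place.
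\end{abstract}

\section{Introduction}
Reed-Muller (RM) codes consist of the truth tables of Boolean polynomials of bounded degree. Under optimal decoding they achieve the capacity of the erasure channel \cite{kud} and of every binary memoryless symmetric (BMS) channel \cite{rp,as}.

The guarantees for efficient decoders are much weaker. First-order codes are decoded optimally by the Fast Hadamard Transform (FHT). Recursive decoders handle fixed orders at very high noise \cite{dumer}, and an algebraic decoder corrects a constant fraction of random errors for orders $r=o(\sqrt m)$, where $n=2^m$ is the blocklength \cite{ssv}.

The Recursive Projection-Aggregation (RPA) decoder of Ye and Abbe \cite{rpa} projects the received word along every direction, decodes the projections recursively, updates each bit by a vote, and repeats. In simulations at moderate lengths, its variants come close to maximum-likelihood decoding. Rameshwar and Lalitha \cite{rl} proved that it succeeds over the binary symmetric channel (BSC) for orders up to about $\log_2m$. Fathollahi, Rameshwar and Lalitha \cite{frl}, whose paper is our starting point, extended this to all BMS channels. Other analyses treat error patterns of weight below half the minimum distance \cite{coset,rk}, or an approximate density evolution model for a collapsed variant \cite{lrg}.

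The proofs in \cite{rl,frl} use only the first iteration. Both papers point to the correlations created by later iterations as the thing to understand in order to go further. The paper \cite{rl} asks for the largest order that RPA can decode over the BSC, and whether RPA achieves a positive rate, or even capacity.

Our main result (Theorem \ref{thm:main}) answers these questions for the hard-decision decoder, which is the one studied in \cite{rl}. For $2\le r\le(1-\gamma)m$ we locate the threshold, including its constant, and it does not depend on the number of iterations. On one side of it a single iteration decodes, although just past the threshold almost all of the FHT decoders are wrong. On the other side the received word is a fixed point of the decoder. The theorem does not cover the iterated soft-decision decoder (see Remark \ref{rem:soft}).

The fixed point arises as follows. Consider a second-order call of length $N$ whose input is nearly pure noise. Each FHT decoder picks the best of $N$ candidates, so its output has correlation about $\sqrt{N\ln N}$ with its input. Summed over the directions, this tilts the vote at each coordinate towards the current bit by $2\sqrt{N\ln N}$. Independent votes would overcome this tilt with probability about $N^{-2}$, so none of the $N$ bits would move. However, the $N-1$ votes are discontinuous functions of the same $N$ bits, and the constant in the tail exponent matters. We use an exchangeability argument to replace the FHT decisions by Gibbs averages, and prove a Gaussian tail bound for the smoothed vote. We then show that the fixed point propagates up the recursion tree.

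\section{Notation and Preliminaries}
\subsection{Notation}
Bits are written as signs $\pm1$, and $\one$ is the all-ones word. We set $s_+=\max(s,0)$. For a function $F$ of a vector $y$, we write $\partial_xF$ for its partial derivative in $y_x$, and $\nabla_xF=\frac12(F|_{y_x=1}-F|_{y_x=-1})$.

Asymptotics refer to a parameter $N\to\infty$. A quantity is \emph{negligible} if it is $O(N^{-D})$ for every $D$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Following \cite{eky}, we write $X\prec\alpha$, or $X=O_\prec(\alpha)$, if for every $\delta>0$ we have $|X|\le N^\delta\alpha$ w.o.p. Our variables are polynomially bounded and our $\alpha$ are at least $N^{-O(1)}$, so this is equivalent to $\|X\|_q\le N^{o(1)}\alpha$ for every fixed $q$. All such bounds are uniform in the indices and deterministic functions that appear in them. They therefore survive union bounds over $N^{O(1)}$ choices.

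Besides the inequalities of Hoeffding, Chernoff and Bernstein, we use three standard facts.
\begin{itemize}
\item \emph{The Efron--Stein moment inequality} \cite[Ch.~15]{blm}. For a function $F$ of independent signs and $q\ge2$,
\begin{equation}\label{eq:es}
\|F-\E F\|_q\le C_q\Big\|\Big(\sum_x(\nabla_xF)^2\Big)^{1/2}\Big\|_q.
\end{equation}
\item \emph{Talagrand's inequality} \cite{tal}. For a vector $u$ of independent signs and a convex set $\mathcal K$, we have $\PR\{u\in\mathcal K\}\,\E\exp(\mathrm{dist}(u,\mathcal K)^2/16)\le1$, where the distance is Euclidean.
\item \emph{Cram\'er's theorem} \cite[Ch.~VIII]{petrov}. Take a sum of $\Theta(N)$ i.i.d.\ uniformly bounded variables whose variance is bounded below. For $0\le s=O(\sqrt{\ln N})$, it exceeds its mean by at least $s$ standard deviations with probability $e^{-s^2/2}N^{o(1)}$.
\end{itemize}

\subsection{Reed-Muller Codes}
\begin{definition}
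The code $\RM(m,r)$ consists of the words $((-1)^{f(x)}:x\in\F_2^m)$, where $f$ is a polynomial over $\F_2$ of degree at most $r$.
\end{definition}
Its length is $n=2^m$ and its minimum distance is $d=2^{m-r}$. A \emph{direction} is a nonzero vector $v$, and sums over $v$ run over directions. The projection $y^{(v)}$ of a word $y$ assigns $y_xy_{x+v}$ to the coset $\{x,x+v\}$. Projection maps $\RM(m,r)$ into $\RM(m-1,r-1)$.

\subsection{The BSC and RPA Decoding}
The BSC$(p)$ multiplies the coordinates by independent signs of mean $1-2p$. The decoder below is \cite[Algs.~1 and 2]{rpa}, in sign notation.

\begin{definition}[RPA decoder]\label{def:rpa}
On input $y$, a call of order $1$ returns a nearest codeword, using the FHT. A call of order $r\ge2$ repeats the following at most $N_{\max}$ times, and then returns $y$.
\begin{enumerate}
\item For every direction $v$, decode $y^{(v)}$ to $\widehat y^{(v)}$ by a call of order $r-1$.
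\item For every $z$, set $\widehat y_z=\sgn\sum_v\widehat y^{(v)}(\{z,z+v\})\,y_{z+v}$.
\item If $\widehat y=y$, stop. Otherwise set $y\gets\widehat y$.
\end{enumerate}
A call is \emph{frozen} if it stops in its first iteration, and so returns its input.
\end{definition}

Each FHT call breaks ties by a priority order on its codewords. The orders may be fixed, or random and independent of the noise; this includes uniformly random tie-breaking. We condition on the orders, and all our bounds are uniform in them. If we multiply the input by a codeword and translate the orders accordingly, every word in the recursion is multiplied by a projection of that codeword. We may thus assume that $\one$ is transmitted.

Consider the tree of calls reached through first iterations only. A call of order $i$ in this tree receives $2^{m-r+i}$ i.i.d.\ signs of mean
\[
\varepsilon_i=(1-2p)^{2^{r-i}}.
\]

\section{Main Result}
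Let $c$ be the transmitted codeword, $Y$ the received word, and $\widehat C$ the output of the decoder in Definition \ref{def:rpa}. Put
\[
\Lambda=\frac{d\,(1-2p)^{2^r}}{\ln d}.
\]

\begin{theorem}\label{thm:main}
Fix $\gamma,\eta,D>0$. The following hold for all sufficiently large $m$, uniformly over $2\le r\le(1-\gamma)m$, $p\in[0,1/2]$, $c\in\RM(m,r)$ and $N_{\max}\ge1$.
\begin{enumerate}
\item If $\Lambda\ge\frac14+\eta$, then with probability at least $1-n^{-D}$ the first iteration produces $c$, and $\widehat C=c$.
\item If $\Lambda\le\frac14-\eta$, then $\widehat C=Y\ne c$ with probability at least $1-n^{-D}$ when $r\ge3$, and at least $1-9n^{-1/2}$ when $r=2$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:rate}
Fix $p\in(0,1/2)$ and $\gamma,\delta>0$, and let $c_p=\ln2/\ln\frac1{1-2p}$. Let $2\le r\le(1-\gamma)m$, and let $N_{\max}$ depend on $m$ in any way. The block error probability tends to $0$ if $2^r\le(1-\delta)c_pm$. If $2^r\ge c_pm$, it tends to $1$ and the bit error probability tends to $p$. In particular, the decoder achieves no positive rate over the BSC$(p)$.
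\end{corollary}
\begin{proof}
In the two cases we have $\Lambda\to\infty$ and $\Lambda\to0$, respectively. A rate bounded away from $0$ and $1$ forces $r=m/2+O(\sqrt m)$, which falls in the second case. Rates tending to $1$ exceed capacity.
\end{proof}

\begin{remark}
The positive half of Corollary \ref{cor:rate} is \cite[Cor.~III.1]{rl}, whose constant $c_p$ is therefore optimal. For fixed $r$, write $1-2p=(qm/d)^{1/2^r}$. Dumer's recursive decoder is guaranteed to succeed for $q>\ln4$ \cite[Thm.~2]{dumer}, and \cite{rl} asks whether RPA can improve on this. By Theorem \ref{thm:main}, the threshold of RPA is $q=(\ln4)/8$.
\end{remark}

\begin{remark}\label{rem:soft}
The theorem applies to any BMS channel whose outputs are first quantized symmetrically to one bit. Over the BSC, the soft-decision decoder studied in \cite{frl} agrees with Definition \ref{def:rpa} when $N_{\max}=1$. With more iterations it feeds back real numbers, and we make no claim about it.
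\end{remark}

\section{Helper Lemmas}
This section studies the first iteration of a call of order two. Its input $y$ consists of $N=2^k$ i.i.d.\ signs of mean $\varepsilon\ge0$. Set
\[
\xi_x=y_x-\varepsilon,\quad M=N/2,\quad\tau=\sqrt{N\ln N},\quad a=\varepsilon^2M/\tau,\quad\kappa=N^{-(1-a)_+^2}.
\]
Throughout the section, $a$ is at most a fixed constant, so that $\varepsilon\prec N^{-1/4}$. Note that $N\kappa\ge1$.

An \emph{affine character} is a function $\chi(x)=\pm(-1)^{s\cdot x}$ on $\F_2^k$. The \emph{candidates} in direction $v$ form the set $\cA_v$ of the $N$ affine characters with $\chi(x+v)=\chi(x)$. The \emph{score} of a candidate is
\[
G_v(\chi)=\sum_{\{x,x+v\}}\chi(x)\,y_xy_{x+v}.
\]
For a fixed $v$, the $M$ products $y_xy_{x+v}$ are i.i.d.\ signs of mean $\varepsilon^2$. Hence $\E G_v(\pm\one)=\pm a\tau$, and the other scores have mean zero. The FHT returns a maximizer $\chi_v^*$, with score $G_v^*$. The candidates within $w$ of the top form the list
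\[
\cL_v(w)=\{\chi\in\cA_v:G_v(\chi)\ge G_v^*-w\}.
\]

We smooth the maximum in the usual way. For $\beta\in\{N^{-9/20},N^{-1/3}\}$, let $\pi_v$ be the distribution on $\cA_v$ proportional to $e^{\beta G_v(\chi)}$, extended by zero to other characters. Write $\langle\cdot\rangle_v$ for averages under $\pi_v$, and set
\[
H_v=\langle\chi(0)\rangle_v,\qquad C_{v,z}=\langle\chi(0)\chi(z)\rangle_v-\langle\chi(0)\rangle_v\langle\chi(z)\rangle_v.
\]
These are smooth functions of $y\in[-1,1]^N$. Changing one coordinate of $y$ multiplies each $\pi_v(\chi)$ by $e^{O(\beta)}$.

\subsection{The Largest Scores}
For uniform inputs, the typical size of $G_v^*$ is known from work on the nonlinearity of random Boolean functions \cite{ls}. We need the following bounds for biased inputs.

\begin{lemma}\label{lem:scores}
\begin{enumerate}
\item For every fixed $\delta>0$, w.o.p.\ $G_v^*\ge(1-\delta)\tau$.
\item $|\cL_v(\sqrt N)|\prec1$.
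\item $\sum_v\pi_v(\one)\prec N\kappa$, and $\sum_v\pi_v(\chi)\prec1$ for every $\chi\ne\one$.
\item $\E\pi_v(\one)=N^{o(1)}\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\delta>0$ be small and fixed.

(1) Let $\mathcal K\subset\mathbb R^M$ be the convex set of vectors whose inner product with every candidate is at most $(1-\delta)\tau$. The candidates are, up to sign, an orthogonal basis of vectors of norm $\sqrt M$. So $\mathrm{dist}(y^{(v)},\mathcal K)^2$ is at least the number of scores above $(1-\delta)\tau+\sqrt M$. By Cram\'er's theorem its mean is at least $N^{1-(1-\delta)^2-o(1)}\ge N^\delta$. Talagrand's and Jensen's inequalities give $\PR\{y^{(v)}\in\mathcal K\}\le e^{-N^\delta/16}$.

(2) Call a score \emph{high} if it is at least $(1-2\delta)\tau$. By (1), w.o.p.\ every member of $\cL_v(\sqrt N)$ has a high score. Distinct candidates with high scores are not opposite, and so are orthogonal. Hoeffding's inequality for the sum of their scores shows that $j$ given nonconstant candidates are all high with probability at most $N^{-j(1-2\delta)^2}$. The $j$th moment of the number of high scores is thus $O(N^{4\delta j})$, and $\delta$ is arbitrary.

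(3) By (1), w.o.p.\ $\pi_v(\chi)$ is negligible unless $G_v(\chi)$ is high. Take distinct $v_1,\dots,v_j$ with $\chi\in\cA_{v_i}$. Splitting over the cosets of their span writes $\sum_iG_{v_i}(\chi)$ as a sum of independent bounded terms. Its variance is $(1+o(1))jM$, because products over distinct pairs have covariance at most $\varepsilon^2$ if the pairs meet, and zero otherwise. By Bernstein's inequality, all $j$ scores are high with probability at most $N^{-j(1-2\delta-a)_+^2+o(1)}$ when $\chi=\one$. For $\chi\ne\one$ the same holds with $a$ replaced by $0$. The claim follows by taking moments of the number of $v$ for which $G_v(\chi)$ is high.

(4) The mean does not depend on $v$, so (3) gives the upper bound. Put $b=\max(a,1+2\delta)$. By Cram\'er's theorem, $G_v(\one)\ge b\tau$ with probability $N^{-(b-a)^2+o(1)}$. For nonconstant $\chi$, Hoeffding's inequality for $(b-a)G_v(\one)+(1+\delta)G_v(\chi)$ gives
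\[
\PR\{G_v(\one)\ge b\tau,\ G_v(\chi)\ge(1+\delta)\tau\}\le N^{-(b-a)^2-(1+\delta)^2}.
\]
Sum this over $\chi$ and subtract. With probability at least $N^{-(b-a)^2-o(1)}$, the candidate $\one$ leads all others by $\delta\tau$, and then $\pi_v(\one)\ge1/2$. Finally, $0\le b-a\le(1-a)_++2\delta$.
\end{proof}

\subsection{Near Ties and Cancellation}
The next two lemmas use the same conditioning. It leaves a sparse set of bits unrevealed, in such a way that the scores in a few given directions are linear in those bits.

Fix a small $\delta>0$, and put $\ell=N^{1-\delta}$ and $w_1=\sqrt\ell\ln N$. Let $\cV$ be a nonempty set of boundedly many directions, let $V$ be its span, and let $x_0\in\F_2^k$. From each coset of $V$ other than $x_0+V$, independently with probability $N^{-\delta}$, select one uniformly random point. Call the resulting set $I$; it is independent of $y$. Let $A\subseteq x_0+V$ be a deterministic set, possibly empty, no two of whose points differ by an element of $\cV$. Let $\cF$ be generated by $I$ and the bits outside $I\cup A$. For $v\in\cV$,
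\begin{equation}\label{eq:linear}
G_v(\chi)=G_v^0(\chi)+\sum_{x\in I\cup A}\chi(x)\,y_{x+v}\,\xi_x,
\end{equation}
where $G_v^0(\chi)$ and the signs $y_{x+v}$ are $\cF$-measurable. The \emph{shortlist} $\cS_v$ consists of the candidates with $G_v^0(\chi)\ge\max G_v^0-3w_1$. It is $\cF$-measurable. The following hold w.o.p., for every fixed $L$.
\begin{itemize}
\item[(P1)] We have $|I|\le\ell$. For every affine subspace of codimension at most $L$ and every $\sigma\in\{\pm1\}^{\cV}$, there are $\Omega(\ell)$ points $x\in I$ in the subspace with $(y_{x+v})_{v\in\cV}=\sigma$.
\item[(P2)] $\cL_v(w_1)\subseteq\cS_v\subseteq\cL_v(5w_1)$ for all $v\in\cV$.
\end{itemize}
Property (P1) follows from Chernoff's bound over the independent cosets, and a union bound over $N^{O(1)}$ subspaces. Property (P2) holds because, by Hoeffding's inequality, w.o.p.\ every sum in \eqref{eq:linear} is at most $w_1$ in absolute value.

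In both lemmas, $1\le w\le N^{1/2-\zeta}$ for a fixed $\zeta>0$. We take $\delta<\zeta$, so that $w\le w_1$.

\begin{lemma}\label{lem:ties}
For fixed $K,s\ge1$ and distinct directions $v_1,\dots,v_s$,
\[
\PR\{|\cL_{v_i}(w)|>K\text{ for all }i\}\le N^{o(1)}(w/\sqrt N)^{Ks}.
\]
Consequently, $\#\{v:|\cL_v(w)|>K\}\prec1+N(w/\sqrt N)^K$.
\end{lemma}
\begin{proof}
Take $\cV=\{v_1,\dots,v_s\}$ and $A=\emptyset$, and condition on $\cF$. By (P2) and Lemma \ref{lem:scores}, w.o.p.\ each shortlist has at most $N^\delta$ members, no two of them opposite. Choose distinct $\chi_{i0},\dots,\chi_{iK}\in\cS_{v_i}$ for each $i$. There are at most $N^{\delta(K+1)s}$ choices.

The $Ks$ differences $G_{v_i}(\chi_{ij})-G_{v_i}(\chi_{i0})$ form a constant vector plus $\sum_{x\in I}y_xb(x)$, where
\[
b(x)=\big(y_{x+v_i}(\chi_{ij}(x)-\chi_{i0}(x))\big)_{1\le i\le s,\,1\le j\le K}.
\]
By (P1), each vector $(\sigma_i(\chi_{ij}(z)-\chi_{i0}(z)))_{i,j}$, with $z\in\F_2^k$ and $\sigma\in\{\pm1\}^s$, equals $b(x)$ for $\Omega(\ell)$ points $x\in I$. These vectors span $\mathbb R^{Ks}$. Indeed, changing one $\sigma_i$ and subtracting isolates block $i$, and the functions $\chi_{ij}-\chi_{i0}$ in a block are linearly independent.

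Pick a basis among these vectors, and condition on the bits $y_x$ for which $b(x)$ is not in the basis. For each basis vector, sum $y_x$ over the points having that value of $b(x)$. These $Ks$ sums are independent, and each has point masses $O(\ell^{-1/2})$. The basis matrix has bounded size and entries in $\{0,\pm2\}$, so its inverse is bounded. If all the differences lie in $[-w,w]$, each sum is therefore confined to a given interval of length $O(w)$. This has probability $O((w/\sqrt\ell)^{Ks})$. Since $\delta$ is arbitrary, (P2) and a union bound prove the first claim. The second follows by taking moments.
\end{proof}

Call $f_v$ \emph{$w$-local} if it is a function, possibly depending on $v$, of the set $\{(\chi,G_v(\chi)):\chi\in\cL_v(w)\}$. For example, $\chi_v^*(0)$ is $w$-local for every $w$. Define also
\[
\Delta_v=\max_{\chi(0)=1}G_v(\chi)-\max_{\chi(0)=-1}G_v(\chi).
\]
Each $G_v(\one)-G_v(\chi)$ is twice a sum of an even number of signs. Hence all differences of scores in direction $v$ are multiples of $4$.

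\begin{lemma}\label{lem:cancel}
\begin{enumerate}
\item If the $f_v$ are $w$-local and uniformly bounded, then $\sum_v\xi_{x_0+v}f_v\prec\sqrt N$ for every $x_0$. If also $f_v=0$ whenever $|\cL_v(w)|=1$, the bound improves to $\sqrt N(w/\sqrt N)^{1/4}$.
\item If $g$ is odd, vanishes outside $[-w,w]$, and satisfies $|g|\le1$, then $\sum_vg(\Delta_v)\prec\sqrt N+w^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Expand the $q$th moment, for a fixed even $q$, as a sum over tuples $(v_1,\dots,v_q)$. For each tuple, let $\cV$ be its set of entries. By (P2) and Lemma \ref{lem:ties} with width $5w_1$, there is a constant $K=K(q,\delta)$ such that all shortlists have at most $K$ members, except with probability $O(N^{-q})$. We discard this exceptional $\cF$-measurable event, and the failure of (P1) with $L=qK$. The total cost over all tuples is $O(1)$. By (P2) we may also, at negligible cost, compute each $f_v$ or $g(\Delta_v)$ as though $\cS_v$ were the whole set of candidates.

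(1) Let the tuple have rank $\rho$, and choose $\rho$ indices whose entries form a basis. For each other index $l$, if $v_l=v_i$ or $v_l=v_i+v_j$ for basis indices $i,j$, delete $i$ from the chosen indices. Expansions in a basis are unique, so each $l$ causes at most one deletion. At least $2\rho-q$ indices survive. Let $A$ consist of the points $x_0+v_i$ with $i$ surviving. No two of these points differ by an element of $\cV$. The product $\prod_l\xi_{x_0+v_l}$ equals $\xi^A=\prod_{x\in A}\xi_x$ times a bounded $\cF$-measurable factor.

Condition on $\cF$ and put $\Psi=\prod_lf_{v_l}$. The \emph{type} of $x\in I\cup A$ records $\chi(x)$ for all shortlisted $\chi$, and $y_{x+v}$ for all $v\in\cV$. By \eqref{eq:linear}, $\Psi$ is unchanged when the bits at points of equal type are permuted. By (P1), each point of $A$ shares its type with $\Omega(\ell)$ points of $I$. So there are $\Omega(\ell^{|A|})$ distinct sets $A'\subseteq I$ with $\E[\xi^{A'}\Psi\mid\cF]=\E[\xi^A\Psi\mid\cF]$. The functions $\xi^{A'}$ are orthogonal and have norm at most $1$. Bessel's inequality gives
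\[
|\E[\xi^A\Psi\mid\cF]|=O(\ell^{-|A|/2})\,\E[\Psi^2\mid\cF]^{1/2}.
\]
We have $\|\Psi\|_2\le N^{o(1)}\theta^\rho$ with $\theta=1$. Under the extra hypothesis, Lemma \ref{lem:ties} allows $\theta=(w/\sqrt N)^{1/2}$. There are $O(N^\rho)$ tuples of rank $\rho$, and $\theta\le1\le N\theta$. The moment is thus at most
\[
O(1)+N^{\delta q+o(1)}\max_\rho N^{\min(\rho,q/2)}\theta^\rho\le N^{\delta q+o(1)}(N\theta)^{q/2}.
\]

(2) Take $A=\emptyset$. Suppose that $s$ directions occur exactly once in the tuple. For each such $v$, use (P1) to choose $\Omega(\ell)$ pairs $(x,x')$ in $I$, with all chosen pairs disjoint, such that
\begin{itemize}
\item $\chi(x)=\chi(x')=\chi(0)$ for every $\chi$ in every shortlist;
\item all the signs $y_{x+v'}$ and $y_{x'+v'}$, for $v'\in\cV$, equal $1$, except that $y_{x'+v}=-1$.
\end{itemize}
Reveal the unpaired bits and the sum $y_x+y_{x'}$ of each pair. W.o.p., each such $v$ has $\Omega(\ell)$ pairs with sum zero. For these pairs, the bits $y_x$ are independent fair signs. Such a pair contributes $2\chi(0)y_x$ to each shortlisted score in direction $v$, and nothing to the shortlisted scores in the other directions.

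The $s$ factors $g(\Delta_v)$ are now independent, and the other factors are constant. If $\chi(0)$ is constant on $\cS_v$, then $g(\Delta_v)=0$. Otherwise $\Delta_v$ is a multiple of $4$ plus $4$ times a sum of $\Omega(\ell)$ fair signs. It lies in one of the classes $0$ or $4$ modulo $8$, and both classes are symmetric about zero. Its point masses at neighbouring points of the class differ by $O(1/\ell)$. As $g$ is odd, the conditional mean of $g(\Delta_v)$ is $O(w^2/\ell)$. There are $O(N^{s+(q-s)/2})$ such tuples, so the moment is $O(N^{\delta q}(\sqrt N+w^2)^q)$.

In both parts, $\delta$ can be taken arbitrarily small.
\end{proof}

\subsection{Sums over Directions}
From now on, $w=(\ln N)^2/\beta$. The mass of $\pi_v$ outside $\cL_v(w)$ is negligible. Gibbs averages of bounded functions are therefore $w$-local up to a negligible error.

The law of $y^{(v)}$ is invariant under the affine group of $\F_2^k/\{0,v\}$, which is doubly transitive. Also, the average of $\chi(z)$ over $z$ vanishes unless $\chi=\pm\one$. Averaging over $z$ and using Lemma \ref{lem:scores}, we obtain
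\begin{equation}\label{eq:means}
\E H_v=\E[\pi_v(\one)-\pi_v(-\one)]\prec\kappa,\qquad\E C_{v,z}\prec\kappa\quad\text{for }z\notin\{0,v\}.
\end{equation}
For the second bound, $\E C_{v,z}$ is the same for all $z\notin\{0,v\}$, while the average of $C_{v,z}$ over all $z$ is $O(\pi_v(\one)+\pi_v(-\one))$.

\begin{lemma}\label{lem:conc}
Let $\phi_v=H_v$ for all $v$, or $\phi_v=C_{v,z}$ for all $v$, with $z$ given. For deterministic $|\alpha_v|\le1$, the sum $F=\sum_v\alpha_v\phi_v$ satisfies
\[
F-\E F\prec N\beta(1+N^{1/4}\kappa).
\]
\end{lemma}
\begin{proof}
We have $\nabla_xF=\partial_xF+O(\sup|\partial_x^2F|)$, with the supremum over $y_x\in[-1,1]$. The derivative $\partial_x^2\phi_v$ is $\beta^2$ times a joint cumulant of three or four signs under $\pi_v$. It is thus $O(\beta^2(1-\max_\chi\pi_v(\chi)))$, which is negligible unless $|\cL_v(w)|>1$. By Lemma \ref{lem:ties}, $\sup|\partial_x^2F|\prec\beta^2w\sqrt N\prec\beta\sqrt N$.

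By the chain rule, $\partial_x\phi_v=\beta y_{x+v}\sum_\chi\omega_v(\chi)\chi(x)$, where $\omega_v(\chi)=\beta^{-1}\partial\phi_v/\partial G_v(\chi)=O(\pi_v(\chi))$. Write $y_{x+v}=\xi_{x+v}+\varepsilon$. By Lemma \ref{lem:cancel}(1),
\[
\nabla_xF=\varepsilon\beta\sum_\chi\omega(\chi)\chi(x)+O_\prec(\beta\sqrt N),\qquad\omega(\chi)=\sum_v\alpha_v\omega_v(\chi).
\]
Lemma \ref{lem:scores}(3) gives $\sum_\chi\omega(\chi)^2\prec N+N^2\kappa^2$. By Parseval's identity,
\[
\sum_x(\nabla_xF)^2\prec\varepsilon^2\beta^2N(N+N^2\kappa^2)+N^2\beta^2.
\]
Now apply \eqref{eq:es}, using $\varepsilon^2\prec N^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:signal}
There is a deterministic $B=N^{1+o(1)}\kappa$ such that
\[
\sum_v\chi_v^*(0)=B+O_\prec(N^{2/3}+N^{11/12}\kappa).
\]
\end{lemma}
\begin{proof}
Take $\beta=N^{-1/3}$. Let $g(s)=\sgn s-\tanh(\beta s/2)$ for $|s|\le w$, with $\sgn0=0$, and let $g=0$ elsewhere. If $|\cL_v(w)|\le2$ and $\Delta_v\ne0$, then $\chi_v^*(0)-H_v=g(\Delta_v)$ up to a negligible error. By Lemma \ref{lem:ties}, with widths $w$ and $1$, the number of other directions is $O_\prec(w^2+\sqrt N)$. Lemma \ref{lem:cancel}(2) now gives $\sum_v(\chi_v^*(0)-H_v)\prec N^{2/3}$. The claim follows from Lemma \ref{lem:conc}, \eqref{eq:means} and Lemma \ref{lem:scores}, with $B=(N-1)\E\pi_v(\one)$.
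\end{proof}

The next lemma is a version of an inequality of Bousquet, Klochkov and Zhivotovskiy \cite{bkz}, with moments in place of uniform bounds. We follow their dyadic proof, which builds on work of Feldman and Vondr\'ak \cite{fv}.

\begin{lemma}\label{lem:dyadic}
Let $y$ consist of $N=2^k$ i.i.d.\ signs of any mean, and let $\xi_x=y_x-\E y_x$. For any functions $U_x$ of $y$ and any $q\ge2$,
\[
\Big\|\sum_x\xi_xU_x\Big\|_q\le C_q\Big(\sqrt N\max_x|\E U_x|+kN\max_{x,z}\|\nabla_zU_x\|_q\Big).
\]
\end{lemma}
\begin{proof}
Let $\alpha$ be the last maximum. Take nested partitions of the coordinates into blocks of size $2^l$, for $0\le l\le k$. Let $U_x^l$ be the expectation of $U_x$ over the bits in the level-$l$ block of $x$. Then $\|U_x-U_x^0\|_q\le2\alpha$. Applied conditionally, \eqref{eq:es} gives $\|U_x^l-U_x^{l+1}\|_q=O(2^{l/2}\alpha)$.

For $x$ in a level-$l$ block, $U_x^l-U_x^{l+1}$ does not depend on the bits of that block. By \eqref{eq:es} again, the sum of $\xi_x(U_x^l-U_x^{l+1})$ over the block has norm $O(2^l\alpha)$. Each level thus contributes $O(N\alpha)$. The remaining sum $\sum_x\xi_x\E U_x$ gives the first term.
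\end{proof}

We record a consequence. Suppose that $\phi_v=O(1)$ and $\nabla_z\phi_v=O(\beta)$ for all $v$, $z$ and $y$. If $0\le j\le2$ and $x_0\notin\{x_1,\dots,x_j\}$, then
\begin{equation}\label{eq:smooth}
\sum_v\xi_{v+x_0}\,y_{v+x_1}\cdots y_{v+x_j}\,\phi_v\prec N\beta.
\end{equation}
To see this, take a linear hyperplane containing none of $x_0+x_1,\dots,x_0+x_j$. Split the sum according to which of its two cosets contains $v+x_0$. Conditioning on the bits of the other coset fixes the factors $y_{v+x_i}$, and Lemma \ref{lem:dyadic} applies.

\subsection{The Vote Below the Threshold}
In this subsection, $a$ is at most a fixed constant smaller than $1/2$. Hence $\kappa\le N^{-1/4-\nu}$ for a fixed $\nu\in(0,1/80]$. We take $\beta=N^{-9/20}$.

As in the cavity method, we remove the coordinate being voted on. Let $\pi_v^\circ$, $h_v$ and $C_{v,z}^\circ$ be the values of $\pi_v$, $H_v$ and $C_{v,z}$ when $y_0$ is replaced by $0$. They depend on neither $y_0$ nor $y_v$. Define
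\[
S=y_0\sum_vy_v\chi_v^*(0),\qquad Z=\frac1{\sqrt N}\sum_v\xi_vh_v.
\]
The aggregation step keeps the bit $y_0$ exactly when $S>0$.

\begin{lemma}\label{lem:tilt}
There is a deterministic $\mu\ge(2-o(1))\tau$ such that $S=\mu+y_0\sqrt NZ+O_\prec(N^{1/2-\nu})$.
\end{lemma}
\begin{proof}
Let $\widetilde S=y_0\sum_vy_vH_v$. By Lemmas \ref{lem:conc} and \ref{lem:signal} and \eqref{eq:means}, both $\varepsilon\sum_vH_v$ and $\varepsilon\sum_v\chi_v^*(0)$ are $O_\prec(N^{1/2-\nu})$. The difference $\chi_v^*(0)-H_v$ is negligible when $|\cL_v(w)|=1$. So Lemma \ref{lem:cancel}(1) gives $\sum_v\xi_v(\chi_v^*(0)-H_v)\prec N^{1/2-1/80}$. It follows that $S-\widetilde S\prec N^{1/2-\nu}$.

Taylor expansion in $y_0$ gives $H_v=h_v+\beta y_0y_vC_{v,0}+O(\beta^2)$. Therefore
\[
\widetilde S=y_0\sqrt NZ+\beta\sum_vC_{v,0}+y_0\varepsilon\sum_vH_v+O(N\beta^2+\varepsilon N\beta).
\]
Let $\mu=\beta\sum_v\E C_{v,0}$. Lemma \ref{lem:conc} yields the stated expansion for $\widetilde S$, and hence for $S$.

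Since $\E[y_0Z]=0$, we have $\mu=\E\widetilde S+o(\tau)$. By translation invariance, $\E[y_0y_vH_v]=\E\langle G_v\rangle_v/M$. The entropy of $\pi_v$ is at most $\ln N$, which implies $\langle G_v\rangle_v\ge G_v^*-(\ln N)/\beta$. Lemma \ref{lem:scores}(1) now gives $\E\widetilde S\ge(N-1)(1-o(1))\tau/M=(2-o(1))\tau$.
\end{proof}

It remains to show that $Z$ has Gaussian tails. The quantity $\Gamma$ below plays the role of its variance.

\begin{lemma}\label{lem:deriv}
\begin{enumerate}
\item On all of $[-1,1]^N$, $\partial_x^2Z=O(N^{-2/5})$ and $\partial_x^3Z=O(N^{-17/20})$. At the random input, $\partial_xZ\prec N^{-2/5}$, $\nabla_xZ\prec N^{-2/5}$ and $\nabla_x\nabla_{x'}Z\prec N^{-17/20}$.
\item $\Gamma:=N^{-1/2}\sum_{x\ne0}h_x\partial_xZ\le1+O_\prec(N^{-3/20})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The function $Z$ does not depend on $y_0$, and $\nabla_x\nabla_x=0$. So let $x,x'$ be distinct and nonzero. The term $\xi_xh_x$ is linear in $y_x$, and $\partial_x^jh_v=O(\beta^j)$. This gives the two deterministic bounds. Next,
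\begin{equation}\label{eq:dZ}
\sqrt N\,\partial_xZ=h_x+\beta\sum_{v\ne x}\xi_vy_{v+x}C_{v,x}^\circ,
\end{equation}
which is $O_\prec(N\beta^2)$ by \eqref{eq:smooth}. This bounds $\partial_xZ$, and hence $\nabla_xZ$.

In $\sqrt N\,\nabla_x\nabla_{x'}Z$, the directions $x$, $x'$ and $x+x'$ contribute $O(\beta)$. Any other $v$ contributes $\beta^2\xi_vy_{v+x}y_{v+x'}\phi_v+O(\beta^3)$, where $\phi_v$ is the joint cumulant of $\chi(0),\chi(x),\chi(x')$ under $\pi_v^\circ$. By \eqref{eq:smooth}, the total is $O_\prec(N\beta^3)$.

(2) By \eqref{eq:dZ}, $N\Gamma=\sum_{x\ne0}h_x^2+\sum_v\xi_vU_v$, where
\[
U_v=\beta\sum_\chi\pi_v^\circ(\chi)(\chi(0)-h_v)R_v(\chi),\qquad R_v(\chi)=\sum_{x\ne0,v}\chi(x)y_{x+v}h_x.
\]
The first sum is at most $N$. Writing $y_{x+v}=\xi_{x+v}+\varepsilon$ and using \eqref{eq:smooth}, we get $R_v(\chi)\prec N\beta+\varepsilon N\prec N^{3/4}$.

We have $\nabla_0R_v(\chi)=0$. For $z\ne0$, since $C_{x,z}^\circ=C_{x,z}+O(\beta)$,
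\[
\nabla_zR_v(\chi)=\beta\sum_{x\ne0}\chi(x)y_{x+v}y_{x+z}C_{x,z}+O(1+N\beta^2).
\]
If $z\ne v$, the sum over $x$ is $O_\prec(N^{3/4})$ by the same splitting and \eqref{eq:smooth}. If $z=v$, the two signs cancel. The sum is then $O_\prec(N\beta+N\kappa)$ by Lemma \ref{lem:conc} and \eqref{eq:means}. In both cases $\nabla_zR_v(\chi)\prec\beta N^{3/4}$.

These bounds hold simultaneously for all $\chi$. The weights $\pi_v^\circ(\chi)(\chi(0)-h_v)$ have $\ell^1$ norm at most $2$, and flipping one bit changes them by $O(\beta)$ in $\ell^1$. Hence $U_v\prec\beta N^{3/4}$ and $\nabla_zU_v\prec\beta^2N^{3/4}$. Lemma \ref{lem:dyadic} gives $\sum_v\xi_vU_v\prec\beta^2N^{7/4}=N^{17/20}$.
\end{proof}

Let $Z_z$ be $Z$ evaluated at the translated word $(y_{x+z})_x$. Put
\[
t=\sqrt{3\ln N},\qquad Q=N^{-3}\sum_z\big(e^{tZ_z}+e^{-tZ_z}\big),\qquad\psi=\frac Q{1+Q}.
\]
The function $\psi$ is a smooth certificate that the call is frozen. We bound its mean by integration by parts, in the manner of Stein's method for concentration \cite{chat}.

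\begin{lemma}\label{lem:cert}
\begin{enumerate}
\item W.o.p., either $\psi\ge1/2$ or the call is frozen.
\item $\E\psi\le4N^{-1/2}$ for large $N$.
\item $\nabla_x\psi\prec N^{-2/5}$ and $\nabla_x\nabla_{x'}\psi\prec N^{-4/5}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If $\psi<1/2$, then $Q<1$, so $\sqrt N|Z_z|<\sqrt3\,\tau$ for every $z$. Apply Lemma \ref{lem:tilt} to every translate of $y$. Outside an event of negligible probability, each bit is then kept with a margin of at least $(2-\sqrt3-o(1))\tau>0$.

(2) For $0\le\lambda\le t$, let $f(s)=e^{\lambda s}/(1+N^{-3}e^{\lambda s})$ and $\Phi=f(Z)$. Then $0<f\le N^3$, $0\le f'\le\lambda f$, and $f^{(j)}=O(\lambda^jf)$ for $j=2,3$. As $h_x$ does not depend on $y_x$,
\[
\E[\xi_xh_x\Phi]=(1-\varepsilon^2)\,\E[h_x\nabla_x\Phi].
\]
Let $\E_x$ denote expectation over $y_x$. The trapezoid rule gives
\[
\nabla_x\Phi=\E_x\partial_x\Phi+O\big(\varepsilon\sup|\partial_x^2\Phi|+\sup|\partial_x^3\Phi|\big),
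\]
with suprema over $y_x\in[-1,1]$. By Lemma \ref{lem:deriv}(1), $\partial_xZ\prec N^{-2/5}$ throughout this interval, so w.o.p.\ $\Phi$ varies on it by a bounded factor. By the chain rule, the two suprema are $O_\prec(N^{-2/5})\Phi$ and $O_\prec(N^{-4/5})\Phi$. All these quantities are polynomially bounded, so the exceptional events contribute negligibly to expectations. Summing over $x$ and using Lemma \ref{lem:deriv}(2), we get
\begin{align*}
\E[Z\Phi]&\le(1-\varepsilon^2)\,\E[\Gamma f'(Z)]+N^{-3/20+o(1)}\E\Phi+N^{-4}\\
&\le(\lambda+N^{-1/10})\,\E\Phi+N^{-3}.
\end{align*}

Now $\partial_\lambda\Phi=Z\Phi(1-N^{-3}\Phi)\le Z\Phi+N^{-3}|Z|$, because $\Phi\le1$ when $Z<0$. Also $|Z|\le2\sqrt N$. Therefore
\[
\frac{d}{d\lambda}\E\Phi\le(\lambda+N^{-1/10})\,\E\Phi+N^{-2}.
\]
At $\lambda=0$ we have $\E\Phi\le1$. Integrating gives $\E\Phi\le2e^{t^2/2}=2N^{3/2}$ at $\lambda=t$. The same argument applies to $-Z$, with $-h_x$ in place of $h_x$.

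Each of the $2N$ terms $X=N^{-3}e^{\pm tZ_z}$ of $Q$ thus satisfies $\E[X/(1+X)]\le2N^{-3/2}$. The claim follows because $s\mapsto s/(1+s)$ is subadditive on $[0,\infty)$.

(3) Regard $\psi$ as a function of the vector $(Z_z)_z$. The absolute values of its first partial derivatives sum to $O(t)$, and those of its second partial derivatives sum to $O(t^2)$. Flipping one or two given bits changes probabilities by a bounded factor, so Lemma \ref{lem:deriv}(1) also holds at the flipped words. Hence $\nabla_x\psi\prec tN^{-2/5}$ and $\nabla_x\nabla_{x'}\psi\prec tN^{-17/20}+t^2N^{-4/5}$.
\end{proof}

\section{Proof of Main Result}
We apply the helper lemmas to the second-order calls in the tree of first iterations. There $N=4d$ and $\varepsilon=\varepsilon_2$, so
\[
a^2=\frac{\varepsilon^4N}{4\ln N}=\frac{d(1-2p)^{2^r}}{\ln(4d)}=(1-o(1))\Lambda.
\]
Since $r\le(1-\gamma)m$, we have $n\le N^{1/\gamma}$. A negligible quantity is therefore $o(n^{-D})$ for every $D$, even after multiplication by $8^r$.

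\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
Here $a$ exceeds $1/2$ by a fixed margin. Hence $\varepsilon\ge N^{-1/4}$, and $\kappa\ge N^{-1/4+\nu}$ for some fixed $\nu>0$. Let $\delta_i$ be the supremum, over priority orders, of the probability that the first iteration of a call of order $i$ does not produce $\one$. A call on the noiseless word $\one$ returns $\one$, so later iterations cannot undo a success.

We first show that $\delta_2$ is negligible. Fix a large constant $a_0$, and suppose that $a\le a_0$. By Lemmas \ref{lem:cancel}(1) and \ref{lem:signal}, the vote at coordinate $0$ is
\[
\sum_vy_v\chi_v^*(0)=\varepsilon\sum_v\chi_v^*(0)+O_\prec(\sqrt N),
\]
and w.o.p.\ its first term is at least $\varepsilon B/2\ge N^{1/2+\nu-o(1)}$. By translation, w.o.p.\ all the votes are positive.

Suppose instead that $a>a_0$. For $\chi\ne\one$, Hoeffding's inequality gives $\PR\{G_v(\chi)\ge G_v(\one)\}\le e^{-\varepsilon^4M/4}=N^{-a^2/2}$. So all the FHT decoders return $\one$, except with probability $N^{2-a_0^2/2}$. The vote at $z$ is then $\sum_{x\ne z}y_x$, which is positive w.o.p. As $a_0$ is arbitrary, $\delta_2$ is negligible.

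Now let $i\ge3$ and $n_i=2^{m-r+i}$. We have $\varepsilon_i\ge N^{-1/8}$, so $\sum_xy_x\ge\varepsilon_in_i/2$ except with probability $e^{-N^{3/4}/8}$. If also at most $\varepsilon_in_i/8$ children return a wrong word, then every vote is at least $\varepsilon_in_i/4-1>0$. Markov's inequality gives
\[
\delta_i\le8\delta_{i-1}/\varepsilon_i+e^{-N^{3/4}/8}.
\]
Since $\prod_{i=3}^r\varepsilon_i\ge\varepsilon_2\ge N^{-1/4}$, unrolling this recurrence shows that $\delta_r$ is negligible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2]
Here $a$ is below $1/2$ by a fixed margin, so Lemma \ref{lem:cert} applies. For large $m$ we have $1-2^{r+1}p\le(1-2p)^{2^r}\le1/2$. Thus $pn\ge d/4$, and $\PR\{Y=c\}\le e^{-d/4}$ is negligible.

Let $\delta_i$ now be the supremum, over priority orders, of the probability that a call of order $i$ is not frozen. By Lemma \ref{lem:cert} and Markov's inequality, $\delta_2$ is at most $8N^{-1/2}$ plus a negligible term. This settles $r=2$, where $N=n$.

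A frozen child in direction $v$ casts the vote $(y_zy_{z+v})y_{z+v}=y_z$ at every $z$. A call is therefore frozen whenever more than half of its children are frozen, whatever the other children do in their later iterations.

We next show that $\delta_3$ is negligible. Let $y$ be the input of a call of order three. It has length $2N$ and mean $\varepsilon_3=\sqrt\varepsilon\prec N^{-1/8}$. Put $F=\sum_v\psi(y^{(v)})$. Then $\E F\le8\sqrt N$, and
\[
\nabla_xF=\sum_vy_{x+v}U_v,\qquad U_v=(\nabla_e\psi)(y^{(v)})\ \text{ with }e=\{x,x+v\}.
\]
Each bit of $y$ enters exactly one coordinate of $y^{(v)}$. So Lemma \ref{lem:cert}(3) gives $U_v\prec N^{-2/5}$ and $\nabla_zU_v\prec N^{-4/5}$. Separate the mean of $y_{x+v}$, and apply Lemma \ref{lem:dyadic} to the centred part. This yields
\[
\nabla_xF\prec\varepsilon_3N^{3/5}+N^{1/10}+N^{1/5}\prec N^{19/40}.
\]
By \eqref{eq:es}, $F\prec N^{39/40}$. By Lemma \ref{lem:cert}(1), w.o.p.\ at most $2F$ of the $2N-1$ children are not frozen. Hence $\delta_3$ is negligible.

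For $i\ge4$, Markov's inequality for the number of children that are not frozen gives $\delta_i\le2\delta_{i-1}$. So $\delta_r\le2^r\delta_3$ is negligible for every $r\ge3$. When the root call is frozen, it returns $\widehat C=Y$ for every value of $N_{\max}$.
\end{proof}

\end{document}
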